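# MULTIPLE SWEEPS PER LINE SEARCH LOWER THE COMPLEXITY OF SUCCESSIVE OVERRELAXATION FOR THE POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Thompson's asynchronous successive overrelaxation algorithm makes several projected SOR sweeps before each line search in order to save communication. We show that this also saves arithmetic. Let the matrix be symmetric positive definite with unit diagonal, least eigenvalue at least $\mu$, and strictly lower triangular part of norm at most $\ell$. Fix the relaxation factor in $(0,2)$. On one processor, the worst-case number of sweeps needed to halve the objective gap has order $\ell^2/\mu$ with one sweep per line search. It has order $\ell^{3/2}/\mu$ with the best fixed number of sweeps, and $\ell^{4/3}/\mu$ when the number is drawn uniformly from the best range $\{k,\dots,2k\}$. The lower bounds hold for $\mu\le 1/4$ and large $\ell$, and the last one applies to every rule that chooses within such a range. Near a nondegenerate solution, random numbers of sweeps achieve $O(\ell/\mu)$. The upper bounds extend to any number of processors, with the block Jacobi condition number as a factor.

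**Key Words:** Parallel algorithms, SOR, line search, cyclic coordinate descent, linear complementarity problem, worst-case complexity

**Abbreviated Title:** Sweep Counts for Asynchronous SOR

## 1. INTRODUCTION

We consider the linear complementarity problem (LCP)

$$Mz+q\ge 0,\quad z\ge 0,\quad z(Mz+q)=0$$

for a symmetric positive definite matrix $M$ of order $n$. Its solution $z^*$ minimizes $f(z)=\frac12 zMz+qz$ over $z\ge0$, and we call $\mathcal E(z)=f(z)-f(z^*)$ the gap.

The projected SOR method for this problem is analyzed in [Mangasarian77]. The GPSOR algorithm of [Mangasarian & De Leone86] follows each sweep with an exact line search. Thompson, [Thompson87], lets each processor make several sweeps before the line search, and calls the result ASOR. A related two-stage method is given in [Pang & Yang87]. Thompson's purpose is to communicate less often, and her report ends by asking how the number of sweeps should be chosen.

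We ask whether the extra sweeps are worth making even when communication is free. Can ASOR need substantially fewer sweeps in total than both SOR and GPSOR?

The worst case for consecutive sweeps is well understood. Write $M=L+I+L^T$ with $L$ strictly lower triangular, and suppose that $\|L\|\le\ell$ and $M\succeq\mu I$. For a fixed relaxation factor, a sweep removes a fraction of the gap of order at least $\mu/\ell^2$. For linear systems this goes back to [Oswald94], where it is also shown that $\|L\|=O(\|M\|\log n)$. Sun and Ye, [Sun & Ye21], proved that the quadratic dependence really occurs. Tight one-sweep bounds appear in [Yu & Diakonikolas26] for the Kaczmarz form and in [Gladin & Ibodova26] under box constraints. For a line search after every cycle of projections, see [Gearhart & Koshy89] and [Rieger22].

We show that a line search after every sweep leaves the exponent 2 unchanged, while less frequent line searches lower it. For one processor the results are as follows, with constants that depend only on the relaxation factor.

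| Sweeps per line search | Sweeps to halve the gap (the expected gap, for random counts) |
|---|---|
| one | $\Theta(\ell^2/\mu)$ |
| best fixed number, $k\approx \ell^{1/2}/\mu$ | $\Theta(\ell^{3/2}/\mu)$ |
| uniform on the best range $\{k,\dots,2k\}$, $k\approx\ell^{2/3}/\mu$ | $\Theta(\ell^{4/3}/\mu)$ |
| uniform, $k$ of order $\ell/\mu$, near a nondegenerate solution | $O(\ell/\mu)$ |

The first three upper bounds hold from every starting point. The lower bounds require $\mu\le1/4$ and large $\ell$, and they determine the order of the worst-case rate for every $k$.

The explanation is geometric. When SOR is slowest, its iterates circle the solution almost on a level surface of $f$. The chord that spans $k$ sweeps dips below that surface by an amount quadratic in $k$. The gain from a fixed $k$ is limited because the iterates may complete a revolution in exactly $k$ sweeps. The gain from a random $k$ is limited because the constraints may confine the iterates to a small loop.

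Several related ideas are known. Averaging and restarting speed up rotating iterations in [Shao21], for cyclic reflections applied to linear systems, and in [Applegate et al.23], for primal-dual methods. The last line of the table rests on the same averaging argument. Random trajectory lengths are used against resonance in [Mackenzie89]. Linear dependence on $\ell$ can be obtained by changing the sweep, either through strong underrelaxation [Oswald94] or through extrapolation [Song & Diakonikolas21], and accelerated gradient methods have still better worst-case bounds. Our subject is the unmodified sweep with a fixed relaxation factor, for instance Gauss–Seidel. We know of no earlier bound with exponent below 2 for the LCP in that setting.

Section 2 recalls the algorithm. Section 3 estimates the progress of one processor, and Section 4 derives the rates. Section 5 shows how to reproduce an iteration having a nontriangular substitution operator by true SOR sweeps. Section 6 uses this to prove the lower bounds.

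Our notation follows [Thompson87]. The scalar product is written $xy$, the Euclidean and spectral norms are $\|\cdot\|$, and $\|x\|_A^2=xAx$. The componentwise positive part of $x$ is $x_+$, and $\mathbf 1$ is a vector of ones. We write $A\preceq B$ when $B-A$ is positive semidefinite. The letters $c$ and $C$ denote positive constants that depend only on the relaxation factor and may change from line to line.

## 2. THE ASOR ALGORITHM

We use the parameters of Corollary 4.1 in [Thompson87]: the scaling matrix is the inverse of the diagonal of $M$, and $0<\omega<2$. After a diagonal change of variables we may assume that $M$ has unit diagonal. Put

$$\tau:=\frac1\omega-\frac12>0 .$$

Processor $j$ owns the indices $\mathcal I_j$, where $\mathcal I_1,\dots,\mathcal I_p$ partition $\{1,\dots,n\}$. Let $M_j=L_j+I+L_j^T$ be the corresponding diagonal block, with $L_j$ strictly lower triangular.

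**Algorithm 2.1** ASOR [Thompson87]

Start from $z^0\ge0$ and repeat the following for $i=0,1,\dots$

**Direction Generation** Processor $j$ selects a count $k_j\ge1$. With $x^0=z^i_{\mathcal I_j}$ and $g=(Mz^i+q)_{\mathcal I_j}$, it computes the sweeps

$$x^t=\big(x^{t-1}-\omega(g+M_j(x^{t-1}-x^0)+L_j(x^t-x^{t-1}))\big)_+ ,\qquad t=1,\dots,k_j, \tag{2.1}$$

and reports $d^i_{\mathcal I_j}=x^{k_j}-x^0$.

**Stepsize Generation** Set $z^{i+1}=z^i+\lambda^id^i$, where $\lambda^i$ minimizes $f(z^i+\lambda d^i)$ subject to $z^i+\lambda d^i\ge0$.

When all counts equal one, this is GPSOR.

Let $\hat M=\operatorname{diag}(M_1,\dots,M_p)$, and let $\nu$ and $\rho$ be the best constants in

$$\nu\hat M\preceq M\preceq\rho\hat M .$$

Then $\nu\le1\le\rho$. For $\ell\ge1$, $0<\mu\le1$ and $\kappa\ge1$, let $\mathcal P(\ell,\mu,\kappa)$ be the class of partitioned problems, of any order, with

$$\|L_j\|\le\ell,\qquad M_j\succeq\mu I\quad(j=1,\dots,p),\qquad \rho/\nu\le\kappa .$$

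For one processor we may take $\kappa=1$. The rates will be expressed through

$$\delta(k):=\min\Big\{1,\ \frac{k\mu+\min\{(k\mu)^2,\ \ell\}}{\ell^2}\Big\},\qquad
\bar\delta(k):=\min\Big\{1,\ \frac{k\mu+\min\{(k\mu)^2,\ \ell\sqrt{k\mu}\}}{\ell^2}\Big\}.$$

## 3. ESTIMATES FOR THE SWEEPS OF ONE PROCESSOR

Fix a problem in $\mathcal P(\ell,\mu,\kappa)$, an iteration and a processor. Write $A=M_j$ and $L=L_j$, and continue (2.1) for all $t\ge1$. Define

$$y^t=x^t-x^0,\qquad \Delta^t=x^t-x^{t-1},\qquad h(y)=gy+\tfrac12yAy .$$

Let $v$ minimize $h$ subject to $x^0+v\ge0$, and put

$$\gamma=-h(v),\qquad D_t=-h(y^t),\qquad \phi_t=-gy^t=D_t+\tfrac12\|y^t\|_A^2 .$$

Thus $\gamma$ is the decrease given by an exact block solve, and $D_t$ is the decrease given by $t$ sweeps. The line search will recover a fixed share of the larger quantity $\phi_t$.

Let $N=\omega^{-1}I+L-A=(\omega^{-1}-1)I-L^T$. Then $\|N\|\le\beta:=\ell+|\omega^{-1}-1|\le C\ell$. Equation (2.1) is equivalent to

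$$w^t:=g+Ay^t+N\Delta^t\ge0,\qquad x^t\ge0,\qquad w^tx^t=0. \tag{3.1}$$

**Lemma 3.1.** *For $t\ge1$,*

$$D_t-D_{t-1}\ge\tau\|\Delta^t\|^2, \tag{3.2}$$

$$t(\gamma-D_t)\le\frac{2\beta^2}{\mu\tau}D_t . \tag{3.3}$$

*For $0\le s<t$,*

$$(t-s)(\gamma-D_t)\le\beta\sqrt{2\gamma/\mu}\,\|y^t-y^s\|+\beta\sum_{u=s+1}^t\|y^u\|\,\|\Delta^u\| . \tag{3.4}$$

**Proof :** By (3.1), $w^t\Delta^t=-w^tx^{t-1}\le0$. The symmetric part of $N$ is $\tau I-A/2$, so

$$h(y^t)-h(y^{t-1})=(g+Ay^t)\Delta^t-\tfrac12\|\Delta^t\|_A^2=w^t\Delta^t-\tau\|\Delta^t\|^2 .$$

This gives (3.2). The optimality of $v$ gives

$$\mu\|v-y^t\|^2\le\|v-y^t\|_A^2\le2(\gamma-D_t)\le 2\gamma\qquad(t\ge0). \tag{3.5}$$

Since $w^t(v-y^t)=w^t(x^0+v)\ge0$, convexity gives

$$\gamma-D_t\le(g+Ay^t)(y^t-v)\le(v-y^t)N\Delta^t. \tag{3.6}$$

Combining (3.2), (3.5) and (3.6), we get $\gamma-D_t\le 2\beta^2(D_t-D_{t-1})/(\mu\tau)$. Summation gives (3.3), because $D_t$ is nondecreasing.

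For (3.4), sum (3.6) over $s<u\le t$. The terms $vN\Delta^u$ add up to $vN(y^t-y^s)$, and $\|v\|\le\sqrt{2\gamma/\mu}$ by (3.5). ∎

Inequalities (3.2) and (3.3) are the classical analysis. The improvement comes from (3.4), in which the steps are added before the norm is taken. We shall use it together with the following consequences of (3.2):

$$\tau\sum_{u\le t}\|\Delta^u\|^2\le D_t\le\phi_t,\qquad \mu\|y^t\|^2\le\|y^t\|_A^2\le2\phi_t . \tag{3.7}$$

**Theorem 3.2.** *(Progress of one processor) Let $k\ge1$, and let $\bar\phi$ be the mean of $\phi_k,\dots,\phi_{2k}$.*

*(a) $\phi_k\ge c\,\delta(k)\gamma$.*

*(b) $\bar\phi\ge c\,\bar\delta(k)\gamma$.*

*(c) If $x^k,\dots,x^{2k}$ have the same zero components and $k\ge8\|A^{-1/2}NA^{-1/2}\|$, then $\bar\phi\ge\gamma/2$.*

**Proof :** Both $\phi_k$ and $\bar\phi$ are at least $D_k$. In (a) and (b) we may therefore assume $D_k<\gamma/2$. Then (3.3) gives

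$$D_k\ge\frac{k\mu\tau}{4\beta^2}\gamma . \tag{3.8}$$

(a) Apply (3.4) with $s=0$ and $t=k$. The sum there is at most $(\sum_{u\le k}\|\Delta^u\|)^2\le k\phi_k/\tau$. Hence

$$\frac{k\gamma}2\le\frac{2\beta}{\mu}\sqrt{\gamma\phi_k}+\frac{\beta k}{\tau}\phi_k .$$

One of the two terms on the right is at least $k\gamma/4$, so

$$\phi_k\ge\gamma\min\Big\{\Big(\frac{k\mu}{8\beta}\Big)^2,\ \frac{\tau}{4\beta}\Big\}.$$

Together with (3.8) this proves (a).

(b) We may assume $\bar\phi<\gamma/6$. Each of the intervals $[k,4k/3]$ and $[5k/3,2k]$ contains at least $(k+1)/3$ integers. So there are $s$ in the first and $t$ in the second with $\phi_s,\phi_t\le3\bar\phi$. Then $t-s\ge k/3$ and $D_t\le\gamma/2$. By (3.7),

$$\|y^t-y^s\|\le2\sqrt{6\bar\phi/\mu},\qquad \sum_{u=s+1}^t\|y^u\|^2\le\frac{4k\bar\phi}{\mu},\qquad\sum_{u=s+1}^t\|\Delta^u\|^2\le\frac{3\bar\phi}\tau .$$

Now (3.4) and the Cauchy–Schwarz inequality give

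$$\frac{k\gamma}6\le\frac{7\beta}\mu\sqrt{\gamma\bar\phi}+4\beta\bar\phi\sqrt{\frac{k}{\mu\tau}},\qquad\text{so}\qquad
\bar\phi\ge\gamma\min\Big\{\Big(\frac{k\mu}{84\beta}\Big)^2,\ \frac{\sqrt{k\mu\tau}}{48\beta}\Big\}.$$

Together with (3.8) this proves (b).

(c) Let $\bar y$ and $\bar w$ be the means of $y^t$ and $w^t$ over $k\le t\le 2k$. Then

$$\bar w=g+A\bar y+\frac{N(y^{2k}-y^{k-1})}{k+1}\ge0 .$$

Since the zero components do not change, $\bar w(x^0+\bar y)=0$. Arguing as in (3.6), we obtain

$$h(\bar y)-h(v)\le\frac{(v-\bar y)N(y^{2k}-y^{k-1})}{k+1}\le\frac{4\gamma\,\|A^{-1/2}NA^{-1/2}\|}{k+1}\le\frac\gamma2 .$$

Here we used $\|v-\bar y\|_A\le\sqrt{2\gamma}$ and $\|y^{2k}-y^{k-1}\|_A\le2\sqrt{2\gamma}$, both from (3.5). Hence $\bar\phi=-g\bar y\ge-h(\bar y)\ge\gamma/2$. ∎

## 4. RATES OF CONVERGENCE

Let $\Gamma$ be the largest value of $\|A^{-1/2}NA^{-1/2}\|$ over the processors, so that $\Gamma\le\beta/\mu\le C\ell/\mu$. By *random counts with parameter $k$* we mean that each $k_j$ is uniform on $\{k,\dots,2k\}$, conditionally on the earlier iterations. The counts of different processors need not be independent.

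**Theorem 4.1.** *(ASOR rates) Apply Algorithm 2.1 to a problem in $\mathcal P(\ell,\mu,\kappa)$, starting from any $z^0\ge0$.*

*(a) If all counts equal $k$, then for every $i$*

$$\mathcal E(z^{i+1})\le(1-c\,\delta(k)/\kappa)\,\mathcal E(z^i).$$

*(b) With random counts with parameter $k$, for every $i$*

$$\mathbb E[\mathcal E(z^{i+1})\mid z^i]\le(1-c\,\bar\delta(k)/\kappa)\,\mathcal E(z^i).$$

*(c) Suppose in (b) that $k\ge8\Gamma$ and that the solution is nondegenerate, that is, $z^*+Mz^*+q>0$. Then for all sufficiently large $i$*

$$\mathbb E[\mathcal E(z^{i+1})\mid z^i]\le\Big(1-\frac1{8\kappa}\Big)\mathcal E(z^i).$$

*Parts (b) and (c) hold without expectations under the following deterministic rule: each processor makes $2k$ sweeps and reports a $y^t$, $k\le t\le2k$, with the least value of $gy^t$.*

**Proof :** Write $z=z^i$, $d=d^i$ and $\phi=-\nabla f(z)d$. Then $\phi$ is the sum of the quantities $\phi_{k_j}$ of the processors. By (3.7), $dMd\le\rho\, d\hat Md\le2\rho\phi$. The step $\lambda=1/(2\rho)\le1$ is feasible, so

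$$\mathcal E(z^i)-\mathcal E(z^{i+1})\ge\frac{\phi}{4\rho}. \tag{4.1}$$

Let $\gamma_j$ be the quantity $\gamma$ of processor $j$, and let $e=z-z^*$. The point $z-\nu e$ is feasible, so

$$\sum_j\gamma_j\ge\nu\nabla f(z)e-\frac{\nu^2}2e\hat Me\ge\nu\Big(\nabla f(z)e-\frac12eMe\Big)=\nu\,\mathcal E(z). \tag{4.2}$$

Parts (a) and (b) follow from (4.1), (4.2) and Theorem 3.2.

Since $\delta(k_j)\ge\delta(1)$, the same argument shows that $\mathcal E(z^i)\to0$ at a rate independent of the counts. No update of a single component increases $f$, by (3.2) for a block of order one. Hence all intermediate points of iteration $i$ lie in the set $\{z\ge0: f(z)\le f(z^i)\}$, which shrinks to $z^*$.

At a nondegenerate solution, $z_l-\omega(Mz+q)_l$ is negative if $z_l^*=0$ and positive otherwise. So for large $i$ every sweep produces exactly the zero components of $z^*$ in its block, and Theorem 3.2(c) gives (c).

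The deterministic rule attains $\max_{k\le t\le2k}\phi_t\ge\bar\phi$ on each processor, which proves the last assertion. ∎

**Corollary 4.2.** *(Total work) For $0<\varepsilon\le1/2$, the following numbers of sweeps per processor suffice to reduce the gap, or its expectation, by the factor $\varepsilon$:*

*(i) $C\kappa\,\ell^{3/2}\mu^{-1}\log(1/\varepsilon)$, with the fixed count $k=\lceil\ell^{1/2}/\mu\rceil$;*

*(ii) $C\kappa\,\ell^{4/3}\mu^{-1}\log(1/\varepsilon)$, with random counts and $k=\lceil\ell^{2/3}/\mu\rceil$;*

*(iii) $C\kappa\,\ell\,\mu^{-1}\log(1/\varepsilon)$, with random counts and $k=\lceil8\beta/\mu\rceil$, starting sufficiently near a nondegenerate solution.*

**Proof :** In (i), $\delta(k)\ge1/\ell$. In (ii), $\bar\delta(k)\ge\ell^{-2/3}$. In (iii), $k\ge8\Gamma$. ∎

Part (c) of Theorem 4.1 can also be compared with a tuned relaxation factor, one matrix at a time. Near a nondegenerate solution, suitable random counts match the guarantee of linear SOR with any smaller factor, up to a constant.

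**Corollary 4.3.** *(Comparison with smaller relaxation factors) Let $0<\omega'\le\omega$. Suppose that, for each $j$, $t_1$ sweeps of unprojected SOR on $M_j$ with factor $\omega'$ halve the $M_j$-norm of every error. Then $\Gamma\le4t_1$, so the condition on $k$ in Theorem 4.1(c) holds with $k=32t_1$.*

**Proof :** Let $A=M_j$ and $B=I/\omega'+L_j$. The SOR matrix $G=I-B^{-1}A$ is nonexpansive in the $A$-norm, and $A^{-1}B=\sum_{t\ge0}G^t$. Hence $\|A^{-1/2}BA^{-1/2}\|\le2t_1$.

The same bound holds for the skew part of this matrix and for its symmetric part $\tau'A^{-1}+I/2$, where $\tau'=1/\omega'-1/2\ge\tau$. The matrix $A^{-1/2}NA^{-1/2}$ has the same skew part, and its symmetric part is $\tau A^{-1}-I/2$. Its norm is therefore at most $4t_1$. ∎

## 5. CONSTRUCTION OF SLOW PROBLEMS

From now on $\mu\le1/4$, and $\ell$ exceeds a sufficiently large constant depending only on $\omega$. Put $m=\lfloor\ell\rfloor$ and $\sigma=m/32$. A *serial problem* is a member of $\mathcal P(\ell,\mu,1)$ with $p=1$. A direct sum of serial problems, assigned to one processor, is again a serial problem.

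Call a triple $(A,S,G)$ of real square matrices *admissible* if

- $A$ is symmetric and $2\mu I\preceq A\preceq8\sigma I$;
- $S$ is skew-symmetric and $\|S\|\le\sigma$;
- $G$ is nonsingular and has spectral radius less than one.

Define

$$w(x,x'):=\tfrac12A(x+x')+(\tau I+S)(x'-x).$$

This is the multiplier in (3.1) for $q=0$, with $L$ replaced by the substitution operator $K=\frac12(A-I)+S$. This operator need not be triangular. The next lemma shows that we may nevertheless design examples with it.

**Lemma 5.1.** *(Realization) For every admissible triple there are a strictly lower triangular $L$ and a matrix $V$, a positive multiple of a column of identity blocks, with the following properties. We have $\|L\|\le\ell$, the matrix $M=L+I+L^T$ satisfies $M\succeq\mu I$ and $V^TMV=A$, and*

$$MVx+(\omega^{-1}I+L)(VGx-Vx)=V\,w(x,Gx)\qquad\text{for all }x. \tag{5.1}$$

**Proof :** We first build a block Toeplitz matrix that works except near its ends. Put

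$$P=(A-2\mu I)/m,\qquad Q=(1-2\mu)I-P,\qquad S'=2\tan(\pi/m)S .$$

Then $0\preceq P\preceq I/4$, $I/4\preceq Q\preceq I$ and $\|S'\|\le1/4$. For integers $j$ let

$$H_j=(1-|j|/m)_+\big(P+Q\cos(2\pi j/m)+S'\sin(2\pi j/m)\big).$$

Thus $H_{-j}=H_j^T$ and $H_0=(1-2\mu)I$. In terms of the Fejér kernel $F(\theta)=\sum_j(1-|j|/m)_+e^{\mathrm ij\theta}\ge0$,

$$\sum_jH_je^{\mathrm ij\theta}=F(\theta)P+\tfrac12F(\theta+2\pi/m)(Q-\mathrm iS')+\tfrac12F(\theta-2\pi/m)(Q+\mathrm iS')\succeq0 .$$

Also $\sum_{j\ge1}\|H_j\|\le3m/4$. From $\sum_{j=1}^{m-1}(1-j/m)e^{2\pi \mathrm ij/m}=-\frac12+\frac{\mathrm i}2\cot(\pi/m)$ we get

$$\sum_{j\ge1}H_j=\frac{m-1}2P-\frac12Q+S=K .$$

Let $L^0$ have $R\times R$ blocks, with $L^0_{ab}=H_{a-b}$ for $a>b$ and zero blocks elsewhere. Then $\|L^0\|\le3m/4$ and $L^0+I+(L^0)^T\succeq2\mu I$. Let $V$ be a column of $R$ identity blocks. The residual

$$Z=V(KG+K^T)-L^0VG-(L^0)^TV$$

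vanishes outside its first and last $m$ block rows. Its Frobenius norm is therefore bounded independently of $R$.

We remove the residual by a small perturbation. Consider the map $\mathcal T(X)=XVG+X^TV$ on strictly block lower triangular matrices $X$. Its adjoint for the Frobenius product is given by

$$(\mathcal T^*Y)_{ab}=Y_aG^T+Y_b^T\qquad(a>b).$$

For $R=3$ the adjoint is injective. Indeed, the three equations $\mathcal T^*Y=0$ force $Y_1=Y_2=Y_3$. They then give $Y_1=GY_1G^T$, so $Y_1=0$. Thus $\|\mathcal T^*Y\|_F^2\ge\epsilon\|Y\|_F^2$ for $R=3$, with some $\epsilon>0$ depending on $G$.

For general $R$, add this inequality over all triples of block indices. Each pair lies in $R-2$ triples and each index in $(R-1)(R-2)/2$ triples, so

$$\|\mathcal T^*Y\|_F^2\ge\tfrac12\epsilon(R-1)\|Y\|_F^2 .$$

Hence $\mathcal T(X)=Z$ has a solution with $\|X\|_F=O(R^{-1/2})$. Take $R$ so large that $\|X\|\le\mu/2$, and let $L=L^0+X$. Then $\|L\|\le\ell$, $M\succeq\mu I$, and

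$$LVG+L^TV=V(KG+K^T). \tag{5.2}$$

Rescale $V$ so that $V^TV=I$. By (5.2), the matrix $U=V^TLV-K$ satisfies $UG+U^T=0$. Hence $U=G^TUG$, so $U=0$ and $V^TMV=A$.

Finally, with $x'=Gx$, (5.2) shows that the left side of (5.1) is

$$V\big(x+\omega^{-1}(x'-x)+Kx'+K^Tx\big)=Vw(x,x').\qquad ∎$$

Call a sequence $x^t$ *complementary* if $x^t\ge0$, $w(x^{t-1},x^t)\ge0$ and $x^tw(x^{t-1},x^t)=0$ for all $t$. By (3.1) and (5.1), if $x^t=G^tx^0$ is complementary, then $Vx^t$ is a projected SOR sequence for a serial problem with $q=0$.

Below, $\Pi$ denotes the cyclic shift that sends each coordinate vector to the next. Our first application forces the line search to take unit steps.

**Lemma 5.2.** *(Unit steps) Let a serial problem have $Mz^*+q=0$, and let $e^t\ne0$ be the errors of a projected SOR sequence. Suppose that, for some $0<\chi\le3/4$ and $\epsilon>0$,*

$$\|e^{t+1}\|_M^2\ge(1-\chi)\|e^t\|_M^2,\qquad e^{t+j}M(e^t-e^{t+j})\ge\epsilon\|e^t\|_M^2 \tag{5.3}$$

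*for all $t\ge0$ and $k\le j\le2k$. Then there are a serial problem and a starting point other than its solution for which*

$$\mathcal E(z^{i+1})\ge(1-3k\chi)\,\mathcal E(z^i)\qquad\text{for all }i,$$

*however the counts are chosen in $\{k,\dots,2k\}$.*

**Proof :** In dimension $2k+1$ take

$$A=aI,\qquad S=s(\Pi-\Pi^T),\qquad G=\Pi/2,\qquad a=4\tau+1,\qquad s=(a+2\tau)/4 .$$

This triple is admissible. Let $x^0$ be a positive multiple of a coordinate vector, and let $x^t=G^tx^0$. Then

$$w(x^{t-1},x^t)=\big(s\Pi+(a-2\tau-s)\Pi^{-1}+2s\Pi^{-2}\big)x^t .$$

The three coefficients are positive, so the sequence is complementary.

Append its realization to the given problem as a direct summand. We have $\|x^t\|_A^2=4^{-t}\|x^0\|_A^2$ and $\|e^t\|_M^2\ge4^{-t}\|e^0\|_M^2$. So we can scale $x^0$ to make $\|x^t\|_A^2<\min\{\epsilon,\chi\}\|e^t\|_M^2$ for all $t$.

Suppose that ASOR is at the $t$-th SOR iterate of the combined problem and makes $j\in\{k,\dots,2k\}$ sweeps. Some appended component passes from a positive value to zero, so every $\lambda>1$ is infeasible. The derivative of $f$ along the direction at $\lambda=1$ is

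$$-e^{t+j}M(e^t-e^{t+j})+\|x^{t+j}\|_A^2<0 .$$

Hence $\lambda=1$, and ASOR stays on the SOR sequence. The original summand loses at most the fraction $2k\chi$ of its gap. The appended summand carries at most the fraction $\chi$ of the total gap. ∎

The second application is a sequence that travels around the edges of a slowly shrinking triangle. In the $M$-norm the triangle is small compared with its distance from the solution.

**Lemma 5.3.** *(A confined sequence) There is $c_1>0$, depending only on $\omega$, with the following property. If $100\mu\le b\le\sigma/800$, then some serial problem with $q=0$ has a projected SOR sequence $e^t\neq0$ such that, for all $t,j\ge0$,*

$$\|e^{t+1}\|_M^2\ge\Big(1-\frac{Cb}{\ell^2}\Big)\|e^t\|_M^2,\qquad e^{t+j}Me^t\ge\exp\Big(\frac{c_1jb}{\ell^2}-\frac{3\mu}b\Big)\|e^{t+j}\|_M^2 . \tag{5.4}$$

**Proof :** In dimension three take

$$A=2\mu I+(a-\mu)\mathbf 1\mathbf 1^T,\qquad S=s(\Pi-\Pi^T),\qquad s=\sigma/2,$$

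with $a\in[b,2b]$ to be chosen. Start at $x^0=(1,0,0)$, keep $x_3=0$, and define each step by $w_1=w_2=0$.

Put $u=x_1+x_2$ and $v=x_2-x_1$. Let $\Delta$ denote the increment in a step, and let a bar denote the mean of the old and new values. The two equations are

$$2a\bar u+\tau\Delta u-s\Delta v=0,\qquad2\mu\bar v+\tau\Delta v+s\Delta u=0 .$$

Equivalently,

$$\Delta v=\theta_0(\bar u-\theta_1\theta_2\bar v),\qquad\Delta u=-\theta_0(\theta_1\bar u+\theta_2\bar v),$$

where $\theta_0=2as/(s^2+\tau^2)$, $\theta_1=\tau/s$ and $\theta_2=\mu/a$ are all at most $1/100$. These equations determine the step uniquely.

If $|v|\le u$ before a step, then $|\Delta u|$ and $|\Delta v|$ are at most $1.01\,\theta_0u$. Substituting this back gives

$$0.99\,\theta_0u\le\Delta v\le1.01\,\theta_0u,\qquad|\Delta u|\le0.03\,\theta_0u . \tag{5.5}$$

So $u$ stays positive, and $v/u$ increases by an amount between $0.9\,\theta_0$ and $1.1\,\theta_0$. Initially $v/u=-1$. The first time $t_0$ at which $v/u\ge1$ therefore satisfies $1.8/\theta_0\le t_0\le2.3/\theta_0$.

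As $a$ goes from $b$ to $2b$, $\theta_0$ doubles, so $t_0$ is not constant. But $t_0$ is locally constant at every $a$ for which $v>u$ at time $t_0$. Hence for some $a$ we have $v=u$ at time $t_0$. Fix this $a$.

Then $x^{t_0}=r\Pi x^0$ with $r>0$. Up to that time $x^t\ge0$ and $w_3=(a-\mu)\bar u+s\Delta v>0$. Since $A$ and $S$ commute with $\Pi$, the rule $x^{t+t_0}=r\Pi x^t$ continues the sequence as a complementary one.

In every step $w$ is orthogonal to $\Delta x$. So $\|x\|_A^2$ decreases by $2\tau\|\Delta x\|^2$, which on the first edge equals $\tau((\Delta u)^2+(\Delta v)^2)$. For $x,x'\ge0$ we have

$$xAx'\ge(a-\mu)(\mathbf 1x)(\mathbf 1x'),\qquad\|x\|_A^2\le(a+\mu)(\mathbf 1x)^2. \tag{5.6}$$

By (5.5), (5.6) and the cyclic symmetry, the relative decrease of $\|x\|_A^2$ in each step has exact order $\tau\theta_0^2/a$. It therefore lies between $2c_1b/\ell^2$ and $Cb/\ell^2$, for a suitable $c_1$. In particular $r<1$. Moreover, (5.6) gives

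$$x^{t+j}Ax^t\ge\frac{a-\mu}{a+\mu}\|x^{t+j}\|_A\|x^t\|_A\ge\exp\Big(\frac{c_1jb}{\ell^2}-\frac{3\mu}{b}\Big)\|x^{t+j}\|_A^2 .$$

Thus (5.4) holds for $x^t$ and $A$.

To apply Lemma 5.1, pass to the vectors $(x^t,\dots,x^{t+t_0-1})$ and the matrices $I\otimes A$ and $I\otimes S$. These vectors form a complementary sequence, generated by the linear map

$$G(\xi_1,\dots,\xi_{t_0})=(\xi_2,\dots,\xi_{t_0},r\Pi\xi_1).$$

Since $G^{t_0}=r(I\otimes\Pi)$, the triple is admissible. The inequalities (5.4) are preserved on adding over the $t_0$ blocks. ∎

## 6. SHARPNESS OF THE RATES

**Theorem 6.1.** *(Lower bounds) Let $0<\mu\le1/4$, $\ell\ge\ell_0(\omega)$ and $k\ge1$. In each of the following cases there are a problem and a starting point $z^0\ne z^*$ for which the stated inequality holds for all $i$.*

*(a) (Fixed counts) Given $\kappa\ge1$, the problem belongs to $\mathcal P(\ell,\mu,\kappa)$ and has $z^*>0$, with $p=1$ if $\kappa=1$ and $p=2$ otherwise. When all counts equal $k$,*

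$$\mathcal E(z^{i+1})\ge(1-C\delta(k)/\kappa)\,\mathcal E(z^i).$$

*(b) (Arbitrary counts) The problem is serial and has $z^*>0$. However the counts are chosen, an iteration with $j$ sweeps satisfies*

$$\mathcal E(z^{i+1})\ge\big(1-C(1+j\mu)^2/\ell^2\big)\,\mathcal E(z^i).$$

*(c) (Counts in a range) The problem is serial. However the counts are chosen in $\{k,\dots,2k\}$,*

$$\mathcal E(z^{i+1})\ge(1-C\bar\delta(k))\,\mathcal E(z^i).$$

**Proof :** We begin with an example in which the error rotates. Identify $\mathbb R^2$ with $\mathbb C$. For $2\mu\le a\le\sigma$, let $A$, $S$ and $G$ be multiplication by $a$, by $\mathrm i\sigma$ and by

$$\zeta=\frac{\tau-a/2+\mathrm i\sigma}{\tau+a/2+\mathrm i\sigma}.$$

Then $w(x,Gx)=0$ for all $x$. Lemma 5.1 gives a matrix $M_0$ for which an unprojected sweep maps the error $V\xi$ to $V(\zeta\xi)$, and $\|V\xi\|_{M_0}^2=a|\xi|^2$. Put $\psi=\arg\zeta$. Since $|\tau\pm a/2|\le\sigma$, we have

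$$1-|\zeta|^2=\frac{2\tau}a|1-\zeta|^2\le\frac{2a\tau}{\sigma^2},\qquad\frac a{2\sigma}\le\psi\le\frac a\sigma . \tag{6.1}$$

Whenever we use this example we take $z^*=\mathbf 1$ and $q=-Mz^*$. We start so near $z^*$ that the ellipsoid $\{f\le f(z^0)\}$ lies in the open orthant. The constraints on these variables then affect neither the sweeps nor the line search.

(a) We first choose $a$ so that

$$\operatorname{Re}(1-\zeta^k)\le C\delta(k). \tag{6.2}$$

The left side is at most $2$. By (6.1) it is also at most $2ka\tau/\sigma^2+1-\cos k\psi$. If $(k\mu)^2\le\ell$, the choice $a=2\mu$ gives (6.2).

Otherwise $k>4\sqrt\ell$, so $4\mu+4\pi\sigma/k\le\sigma$. As $a$ runs from $2\mu$ to $4\mu+4\pi\sigma/k$, the angle $k\psi$ increases by at least $2\pi$. So $\cos k\psi=1$ for some $a$ in this interval. For that $a$ we have $2ka\tau/\sigma^2\le C(k\mu+\ell)/\ell^2$, and (6.2) follows.

Let $W$ be a symmetric $p\times p$ matrix with unit diagonal whose extreme eigenvalues $\nu,\rho>0$ have ratio $\kappa$. Let $u_\nu$ and $u_\rho$ be corresponding unit eigenvectors. Take $M=W\otimes\operatorname{diag}(M_0,1)$. If $G_1$ is the SOR matrix of $\operatorname{diag}(M_0,1)$, the direction generated from the error $e$ is $d=-(W\otimes(I-G_1^k))e$.

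Errors of the form $u_\nu\otimes(V\xi,0)+u_\rho\otimes(0,\eta)$ therefore keep this form. After rescaling $\xi$ and $\eta$, the gap is $|\xi|^2+\eta^2$, and a step of length $\lambda$ is

$$(\xi,\eta)\mapsto\big((1-\lambda\alpha)\xi,\ (1-\lambda b)\eta\big),\qquad\alpha=\nu(1-\zeta^k),\quad b=\rho\big(1-(1-\omega)^k\big)\ge c\rho .$$

By (6.2), it suffices to find a sequence on which each iteration removes at most the fraction $6\operatorname{Re}\alpha/b$ of the gap.

If $|\alpha|^2\ge b\operatorname{Re}\alpha/4$, take $\eta=0$. Each iteration then removes the fraction $(\operatorname{Re}\alpha)^2/|\alpha|^2\le4\operatorname{Re}\alpha/b$.

Otherwise $|\alpha|<b/4$, and we use a zigzag like that of steepest descent [Akaike59]. The number

$$\lambda=\frac{2(b-\operatorname{Re}\alpha)}{b^2-|\alpha|^2}$$

satisfies $|1-\lambda\alpha|=|1-\lambda b|$ and $1/b<\lambda<3/b<\operatorname{Re}\alpha/|\alpha|^2$. So we can choose nonzero $\xi$ and $\eta$ with

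$$|\xi|^2(\operatorname{Re}\alpha-\lambda|\alpha|^2)=\eta^2b(\lambda b-1).$$

This equation says that $\lambda$ is the exact step. The step preserves $|\xi|/|\eta|$, so the same $\lambda$ is chosen at every iteration. Each time the gap is multiplied by $|1-\lambda\alpha|^2\ge1-6\operatorname{Re}\alpha/b$.

(b) Take $M=M_0$ with $a=2\mu$, and an initial error $V\xi$. All later errors have this form. An iteration with $j$ sweeps removes the fraction $\cos^2\arg(1-\zeta^j)$ of the gap. Now

$$1-\zeta^j=\frac{2\mu}{\tau+\mu+\mathrm i\sigma}\,(1+\zeta+\dots+\zeta^{j-1}).$$

If $j\psi<\pi$, the argument of this product is within $(\tau+\mu)/\sigma+j\psi\le C(1+j\mu)/\ell$ of $-\pi/2$, which gives the assertion. If $j\psi\ge\pi$, then $j\mu\ge c\ell$, and the assertion is trivial for large $C$.

(c) There are four ranges of $k\mu$.

*Case $k\mu<\tau/2$.* Use the SOR sequence of the example in (b). By (6.1) and the Cauchy–Schwarz inequality,

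$$|1-\zeta^j|^2\le j|1-\zeta|^2\sum_{u<j}|\zeta|^{2u}=\frac{j\mu}\tau(1-|\zeta|^{2j}).$$

For $k\le j\le2k$ we have $j\mu<\tau$, so the coefficient in

$$2e^{t+j}M(e^t-e^{t+j})=\big(1-|\zeta|^{2j}-|1-\zeta^j|^2\big)\|e^t\|_M^2$$

is positive. Lemma 5.2 applies with $\chi=1-|\zeta|^2\le C\mu/\ell^2$.

*Case $\tau/2\le k\mu\le\ell^{2/3}$.* Here $(1+2k\mu)^2/\ell^2\le C\bar\delta(k)$, and (b) applies.

*Case $\ell^{2/3}<k\mu\le\ell^2$.* Fix $C_1\ge100$ with $c_1C_1^2>3$, and put $b=C_1\ell\sqrt{\mu/k}$. Then $100\mu\le b\le C_1\ell^{2/3}\le\sigma/800$, so Lemma 5.3 applies. For $j\ge k$ the exponent in (5.4) is at least

$$\Big(c_1C_1-\frac3{C_1}\Big)\frac{\sqrt{k\mu}}\ell>0 .$$

Put $\chi=Cb/\ell^2\le3/4$. Since $\|e^{t+j}\|_M^2\ge4^{-2k}\|e^t\|_M^2$ for $j\le2k$, condition (5.3) holds for some $\epsilon>0$. Lemma 5.2 bounds the fraction removed in an iteration by $3k\chi\le C\sqrt{k\mu}/\ell\le C\bar\delta(k)$.

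*Case $k\mu>\ell^2$.* Here $\bar\delta(k)=1$, and there is nothing to prove. ∎

**Corollary 6.2.** *(Optimal exponents) Let $\mu\le1/4$ and $\ell\ge\ell_0(\omega)$. In the worst case, halving the gap requires at least the following numbers of sweeps per processor:*

*(i) $c\kappa\ell^2/\mu$ for GPSOR on $\mathcal P(\ell,\mu,\kappa)$;*

*(ii) $c\kappa\ell^{3/2}/\mu$ for every fixed count on $\mathcal P(\ell,\mu,\kappa)$, even arbitrarily near a nondegenerate solution;*

*(iii) $c\ell^{4/3}/\mu$ on serial problems, for every $k$ and every rule with counts in $\{k,\dots,2k\}$;*

*(iv) $c\ell/\mu$ on serial problems with nondegenerate solutions, for every rule, provided $\mu\ge1/\ell$.*

**Proof :** To halve the gap, the fractions removed by the iterations must add up to at least $1/2$. For every $k$,

$$\delta(1)\le2\mu/\ell^2,\qquad\delta(k)/k\le2\mu/\ell^{3/2},\qquad\bar\delta(k)/k\le2\mu/\ell^{4/3}.$$

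With Theorem 6.1 this gives (i), (ii) and (iii). For (iv), the assumption $\mu\ge1/\ell$ implies $\min\{1,C(1+j\mu)^2/\ell^2\}\le Cj\mu/\ell$, after enlarging the constant on the right. ∎

These results answer Thompson's question about the number of sweeps, in the worst-case sense, for fixed counts and for counts in a range. With a fixed count, the guaranteed progress per iteration grows linearly in $k$ up to $k\approx1/\mu$, and then quadratically up to $k\approx\ell^{1/2}/\mu$. It then stays level, within a constant factor, until $k\approx\ell/\mu$. Varying the count extends the quadratic growth to $k\approx\ell^{2/3}/\mu$.

Finally, we record what is not settled here. For rules with unrestricted counts on serial problems, the best global exponent of $\ell$ lies between $1$ and $4/3$, and we have not determined it. Theorem 6.1(c) does not show that the factor $\kappa$ is necessary for random counts. Our examples have order much larger than $\ell$, so the bounds are sharp in $\ell$ but are not claimed to be sharp in $n$. Singular positive semidefinite matrices are not covered.
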